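\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{Optimal classification in asymmetric spaces via reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an optimal margin bound for classification in quasi-metric spaces.
Gottlieb and Ozeri obtained error $O((k\log n+\log\frac1\delta)/n)$, where $k$
bounds the size of a cover of one class. We remove the factor $\log n$, and
replace $k$ by the least number $\sigma\le k$ of sample points from which one
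class can be reached in steps shorter than the margin. The leading term
$\sigma/n$ is optimal, including its constant, and training takes quadratic time.
The bound is new even for metric spaces, and no sample compression scheme that
keeps $n^{o(1)}$ points can match it.
\end{abstract}

We study classification in \emph{quasi-metrics}, where the distance from $x$ to
$y$ may differ from the distance from $y$ to $x$. Shortest paths in a directed
graph are the standard example. The first guarantees in this setting are due to
\citet{GO19}. They cover one class of the sample by directed balls whose radius is
the margin, and classify a new point by testing whether it lies in one of the
balls. A sample compression argument bounds the error by about $k\log n/n$, where
$n$ is the sample size and $k$ is a directional doubling constant raised to the
power $\log(\text{diameter}/\text{margin})$.

This approach has three costs. The compression argument loses a factor $\log n$.
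A smallest cover is NP-hard to find, so efficient algorithms lose more. And a
cover can be large even when the class is a single well-sampled cluster, far from
the other class. We show that all three costs can be avoided. We place a ball
around \emph{every} sample point of the class, and prove that the error is
controlled by the connectivity of the class, regardless of its dimension or
diameter.

\paragraph{Our contribution.}
We define the \emph{root number} $\sigma$ of a sample: the least number of points
from which all of one class can be reached, moving within the class in steps
shorter than the margin. It is at most the size of the smallest cover, and so at
most $k$. It can equal $1$ when all covers have linear size
(Section~\ref{sec:root}). Our main result, Theorem~\ref{thm:main}, gives a
consistent classifier which with probability $1-\delta$ satisfies
\[
\err(h_S)\le\frac{v+\sqrt{2vL}+L}{n+1},
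\qquad\text{where } v=\sigma+2,\quad L=\ln\frac{2v^3}{\delta}.
\]
This is always $O((\sigma+1+\log\frac1\delta)/n)$, and it is $(1+o(1))\sigma/n$ as
$\sigma$ grows with $\delta$ fixed. The theorem holds for all radii at once, allows
sample error, and does not use the triangle inequality (Section~\ref{sec:gen}).
Up to a constant factor, it extends to samples with outliers in both classes
(Section~\ref{sec:noise}).

The classifier and its bound can be computed exactly in time $O(n^2)$. The triangle
inequality then lets us compress the classifier, if we give up part of the margin
(Section~\ref{sec:alg}).

Finally, we prove two lower bounds (Section~\ref{sec:lower}). No learner improves
on the order of our bound or on its leading constant, even as a function of the
larger parameter $k$. Further, there are problems on which one point covers a
class, so that our error is $O(1/n)$, while a compression scheme must keep
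$n^{\Omega(1)}$ points to do as well.

\paragraph{Related work.}
Margin bounds for metric spaces were developed by \citet{LB04} and \citet{GKK14},
and for semi-metrics by \citet{GKN17}. We know of no improvement to the bound of
\citet{GO19} for quasi-metrics, but two general methods for removing logarithmic
factors have appeared since.

The first is \emph{stable} compression \citep{BHMZ20}. A consistent stable scheme
that keeps $m$ points has error $O((m+\log\frac1\delta)/n)$, and \citet{CG23}
obtained leading constant $1$. \citet{HK21} applied stability to nearest neighbor
classifiers in metric spaces, with $m$ the size of a greedy net at a fixed scale.
A net is a cover, so it is never smaller than the root number at that scale, and
it may be far larger. Theorem~\ref{thm:comp-lower} shows that no other choice of
scheme recovers our bound. It was already known that \emph{some} compression
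schemes lose a logarithmic factor \citep{FW95}; our theorem applies to all of them.

The second is the theory of partial concept classes \citep{AHHM21}, where the
optimal error is $\Theta((d+\log\frac1\delta)/n)$ for VC dimension $d$
\citep{ACSZ23}. \citet{ALMW26} use it to study margins in metric and Banach
spaces. For the class of labelings with margin $r$, the dimension $d$ is the
largest number of points of the space that are pairwise at distance at least $r$
in both directions. This too is at least the root number, and may be far larger
(Lemma~\ref{lem:root}).

The union of balls around a sample is the support estimator of \citet{DW80}.
The mass that it misses was studied for symmetric distances by \citet{M22}; see
\citet{FKRTT26} for estimating the mass of more general sample-dependent sets.
Maurer's work is the closest in spirit to ours. He bounds the missing mass at a
fixed radius by counting the sample points that are far from all their
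predecessors. Reordering the sample so that a net of size $m$ comes first costs
him a term $\sqrt{m\ln(n/\delta)/n}$. The root number is the minimum of his count
over all orders.

Our proof computes the moments of the error by adding fresh points to the sample.
This device is standard for random polytopes \citep{B05} and in scenario
optimization \citep[see][]{C26}. Our addition is to count the possible sets of
misclassified fresh points with a set-pair inequality of \citet{A85}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Distance spaces.}
A \emph{distance space} $(\X,\rho)$ is a measurable space with a jointly measurable
function $\rho:\X\times\X\to[0,\infty)$ satisfying $\rho(x,x)=0$. It is a
\emph{quasi-metric} if $\rho(x,y)\le\rho(x,z)+\rho(z,y)$ for all $x,y,z$.
For finite sets we write $\rho(A,B)=\min_{x\in A,y\in B}\rho(x,y)$, which is
$\infty$ if either set is empty. Radii range over $(0,\infty]$.

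\paragraph{Covers and dimension.}
An \emph{$r$-cover} of a finite set $T$ is a subset $C\subseteq T$ with
$\rho(C,x)<r$ for all $x\in T$. The least size of an $r$-cover is $\kappa_r(T)$.
The \emph{outer-constant} $\lambda^{\out}(T)$ of \citet{GO19} is the least
$\lambda$ such that each ball $\{y\in T:\rho(x,y)\le r\}$, $x\in T$, is contained
in a union of $\lambda$ such balls of radius $r/2$. Halving the radius repeatedly
gives
\begin{equation}\label{eq:halve}
\kappa_r(T)\le\lambda^{\out}(T)^{\lfloor\log_2(\Delta/r)\rfloor+1}
\qquad\text{for finite }\Delta\ge\max\{r,\diam(T)\}.
\end{equation}

\paragraph{Samples and margins.}
A sample $S=S_+\cup S_-$ consists of $n\ge1$ independent draws from a distribution
on $\X\times\{-1,1\}$, split by label. Repeated draws count as distinct elements.
The probability that $h$ misclassifies a fresh draw is $\err(h)$.
The \emph{margin} of $S$ is $\gamma=\rho(S_+,S_-)$.

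We may exchange the two labels, and we may exchange the two arguments of $\rho$.
This gives four \emph{views} of a sample, corresponding to the outer and inner
covers of either class. We state each definition for one view and apply it to all
four. Taking minima over the views with $\gamma>0$, put
\[
\kappa(S)=\min\kappa_\gamma(S_+),\qquad
k(S)=\min\lambda^{\out}(S_+)^{\lfloor\log_2(\diam(S)/\gamma)\rfloor+1}.
\]
Both are taken to be $0$ if a class is absent, and $\infty$ if no view has positive
margin. By \eqref{eq:halve}, $\kappa(S)\le k(S)$. The result we improve is the
following.\footnote{Gottlieb and Ozeri write the exponent as
$\lceil\log_2(\diam/\gamma)\rceil$. This agrees with ours unless the ratio is a
power of two, in which case one more halving is needed. For instance, when all
nonzero distances are equal the ceiling gives $k=1$, although the labels may be
arbitrary.}

\begin{theorem}[\citealp{GO19}]\label{thm:GO}
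In a quasi-metric, with probability at least $1-\delta$, if $k=k(S)<n$ then the
classifier defined by a smallest cover has error at most
$\frac1{n-k}\left((k+1)\log n+\log\frac1\delta\right)$.
\end{theorem}

\paragraph{Set pairs.}
We use the following skew, two-part form of the inequality of \citet{B65}.

\begin{theorem}[\citealp{A85}, Theorem 1.1]\label{thm:alon}
Let $Z_1,Z_2$ be disjoint sets, and let $(U_1,V_1),\dots,(U_M,V_M)$ be pairs of
subsets of $Z_1\cup Z_2$ with $|U_i\cap Z_c|\le p_c$ and $|V_i\cap Z_c|\le q_c$
for all $i$ and $c=1,2$. Suppose $U_i\cap V_i=\emptyset$ for all $i$, and
$U_i\cap V_l\ne\emptyset$ for all $i<l$. Then
$M\le\binom{p_1+q_1}{p_1}\binom{p_2+q_2}{p_2}$.
\end{theorem}

Alon states this for any number of parts and positive integers $p_c,q_c$. Zero
values are also allowed: a part with $p_cq_c=0$ contributes no intersections and
can be dropped, and if both parts are dropped then $M\le1$.

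\section{Reachability in quasi-metric spaces and learning}\label{sec:reach}

A cover must reach every point in one step. We relax this by allowing any number
of steps, and then show that the relaxed quantity still controls learning.

\subsection{Directional reachability}\label{sec:root}

\begin{definition}
For a finite set $T$, let $G_r(T)$ be the directed graph on $T$ with an edge
$x\to y$ whenever $\rho(x,y)<r$. An \emph{$r$-root set} is a subset $A\subseteq T$
from which every vertex is reachable in $G_r(T)$. The \emph{root number}
$\sigma_r(T)$ is the least size of an $r$-root set. For a sample $S$, let
$\sigma(S)$ be the minimum of $\sigma_\gamma(S_+)$ over the views with $\gamma>0$.
\end{definition}

Note that $\sigma_r(T)$ is non-increasing in $r$. When $\rho$ is symmetric, it is
the number of connected components of $G_r(T)$. It compares with covering and
packing as follows:

\begin{lemma}\label{lem:root}
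Let $T$ be a finite set in a distance space.
\begin{enumerate}
\item For every $C\subseteq T$ we have
$\sigma_r(T)\le|C|+|\{x\in T:\rho(C,x)\ge r\}|$.
In particular, $\sigma(S)\le\kappa(S)\le k(S)$.
\item $T$ contains $\sigma_r(T)$ points that are pairwise at distance at least $r$
in both directions.
\item For every $N$ there is an $N$-point quasi-metric $T$ with $\sigma_2(T)=1$,
in which $\kappa_2(T)\ge N/2$ and at least $N/2$ points are pairwise at distance
at least $2$ in both directions.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item: $C$ together with the points it fails to cover is a root set.

For the second item: in a smallest root set no edge joins two roots, since the
head of such an edge could be dropped.

For the third item: take $T=\{1,\dots,N\}$, with $\rho(x,y)=y-x$ for $y\ge x$ and
$\rho(x,y)=2(x-y)$ otherwise. Apart from loops, $G_2(T)$ is the directed path
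$1\to2\to\dots\to N$. So $\{1\}$ is a root set, each point covers at most two
points, and no edge joins two distinct odd points.
\end{proof}

\subsection{Learning via reachability}\label{sec:gen}

For a sample $S$ and radius $r$, define the classifier
\[
h_{S,r}(x)=+1\quad\Longleftrightarrow\quad\rho(S_+,x)<r.
\]
It is correct on $S_+$, and makes $t_r(S)=|\{y\in S_-:\rho(S_+,y)<r\}|$ mistakes
on $S_-$. It is therefore consistent whenever $r\le\gamma$.

We will bound the $j$-th moment of its error by counting the ways to remove $j$
points from a larger sample so that all of them are misclassified.

\begin{definition}\label{def:hard}
Let $Z$ be a finite labeled sequence, and $a,b\ge0$ integers. A subset
$J\subseteq Z$ is \emph{$(a,b)$-hard} if there is a radius $r$ for which
$S=Z\setminus J$ satisfies $\sigma_r(S_+)\le a$ and $t_r(S)\le b$, and $h_{S,r}$
misclassifies every element of $J$.
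\end{definition}

Each hard set may use its own radius and its own roots. Nevertheless, the number
of hard sets is bounded independently of the length of $Z$:

\begin{lemma}\label{lem:count}
Every $Z$ has at most $\binom{a+b+1+j}{j}$ subsets of size $j$ that are
$(a,b)$-hard.
\end{lemma}

\begin{proof}
Fix $0\le u\le j$, and consider the hard sets $J=J_+\cup J_-$ with $|J_+|=u$ and
$|J_-|=j-u$. For each of them write $S=Z\setminus J$, and fix a radius $r$ as in
Definition~\ref{def:hard}. Fix an $r$-root set $A$ of $S_+$ with $|A|\le a$, and
let $B=\{y\in S_-:\rho(S_+,y)<r\}$, so that $|B|\le b$. Put
\[
U=A\cup J_-,\qquad V=J_+\cup B.
\]
These two sets are disjoint. List the hard sets in non-decreasing order of radius.
Let $J$ precede $J'$, and mark the objects attached to $J'$ with primes, so that
$r\le r'$. We claim that $U\cap V'\ne\emptyset$. Suppose otherwise; then
$A\cap J'_+=\emptyset$ and $J_-\cap B'=\emptyset$.

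Take any $x\in S_+$, and a path $x_0\to x_1\to\dots\to x_p=x$ in $G_r(S_+)$ with
$x_0\in A$. Since $A$ misses $J'_+$, we have $x_0\in S'_+$. If $x_i\in S'_+$, then
$\rho(S'_+,x_{i+1})<r\le r'$, so $h_{S',r'}$ is correct on the positive point
$x_{i+1}$. Hence $x_{i+1}\notin J'$, that is $x_{i+1}\in S'_+$. By induction
$x\in S'_+$. Thus $S_+\subseteq S'_+$. Both sets have size $|Z_+|-u$, so
$S_+=S'_+$ and $J_+=J'_+$.

Now take any $y\in J_-$. It is misclassified by $h_{S,r}$, so
$\rho(S'_+,y)=\rho(S_+,y)<r\le r'$. If $y$ were in $S'_-$ it would lie in $B'$,
which we have excluded. Thus $J_-\subseteq J'_-$, and the sizes are again equal.
So $J=J'$, a contradiction, and the claim follows.

Apply Theorem~\ref{thm:alon} to the parts $Z_+$ and $Z_-$, with $(p_1,q_1)=(a,u)$
and $(p_2,q_2)=(j-u,b)$, and then sum over $u$. The number of hard sets is at most
\[
\sum_{u=0}^j\binom{a+u}{u}\binom{b+j-u}{j-u}=\binom{a+b+1+j}{j},
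\]
where both sides are the coefficient of $z^j$ in $(1-z)^{-(a+1)}(1-z)^{-(b+1)}$.
\end{proof}

We now turn the count into a tail bound. Let $W_{a,b}(S)$ be the supremum of
$\err(h_{S,r})$ over all radii with $\sigma_r(S_+)\le a$ and $t_r(S)\le b$, or $0$
if there are none.\footnote{The graph $G_r$ on a finite set, the label
$h_{S,r}(x)$, and hence the error are all left-continuous in $r$. So suprema and
unions over $r$ may be restricted to rational radii, and are measurable.}

\begin{lemma}\label{lem:tail}
Let $v=a+b+2$. For every distribution and every $L>0$,
\[
\Pr\left[W_{a,b}\ge\frac{v+\sqrt{2vL}+L}{n+1}\right]\le e^{-L}.
\]
\end{lemma}

\begin{proof}
Write $W=W_{a,b}$. Let $Z$ consist of $S$ followed by a set $J$ of $j$ fresh draws.
Condition on $S$, and take any radius allowed in the definition of $W$. With
probability $\err(h_{S,r})^j$ all of $J$ is misclassified, and then $J$ is hard.
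Hence $W^j\le\Pr[J\text{ is hard}\mid S]$. The draws are exchangeable, so all
$j$-subsets of $Z$ are equally likely to be hard. Lemma~\ref{lem:count} gives
\[
\E[W^j]\le\binom{v-1+j}{j}\Big/\binom{n+j}{j}
\le\binom{v-1+j}{j}\frac{j!}{(n+1)^j}.
\]
Therefore, for $0\le\theta<1$,
\[
\E\,e^{\theta(n+1)W}\le\sum_{j\ge0}\binom{v-1+j}{j}\theta^j=(1-\theta)^{-v}.
\]
Put $s=\sqrt{2L/v}$ and $y=v(1+s+s^2/2)=v+\sqrt{2vL}+L$, and note that
$y/v\le e^s$. Markov's inequality with $\theta=1-v/y$ yields
\[
\Pr[(n+1)W\ge y]\le e^{v-y}(y/v)^v\le e^{v-y+sv}=e^{-L}.\qedhere
\]
\end{proof}

For $v\ge2$, define the increasing function
\[
\beta(v)=\frac{v+\sqrt{2v\ln(2v^3/\delta)}+\ln(2v^3/\delta)}{n+1}.
\]
When some view has positive margin, let $h_S$ be the consistent classifier
$h_{S,\gamma}$ in a view attaining $\sigma(S)$. We conclude:

\begin{theorem}\label{thm:main}
Fix a distance space, a distribution on $\X\times\{-1,1\}$, a sample size $n$ and
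$0<\delta<1$. With probability at least $1-\delta$, in all four views and for all
radii $r$ simultaneously,
\begin{equation}\label{eq:all}
\err(h_{S,r})\le\beta\big(\sigma_r(S_+)+t_r(S)+2\big).
\end{equation}
On this event, if some view has positive margin then
\begin{equation}\label{eq:main}
\err(h_S)\le\beta\big(\sigma(S)+2\big)
\le\frac{4\sigma(S)+9+2\ln(1/\delta)}{n},
\end{equation}
and $\sigma(S)$ may be replaced by $\kappa(S)$ or by $k(S)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tail} to each view and each pair $(a,b)$, with
$L=\ln(2v^3/\delta)$. There are $v-1$ pairs with $a+b+2=v$, so the total failure
probability is at most
\[
4\sum_{v\ge2}(v-1)\frac{\delta}{2v^3}\le2\delta\sum_{v\ge2}\frac1{v(v+1)}=\delta.
\]
Taking $a=\sigma_r(S_+)$ and $b=t_r(S)$ gives \eqref{eq:all}. The first inequality
of \eqref{eq:main} is the case $r=\gamma$. For the second, use
$\sqrt{2vL}\le v/2+L$ and $\ln v\le v/e$ to get
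$(n+1)\beta(v)\le3.75v+2\ln(2/\delta)$. The last claim follows from
Lemma~\ref{lem:root}.
\end{proof}

The theorem also improves the guarantee of \citet{GO19} for partial covers.
Suppose $C\subseteq S_+$ covers all but $\eps n$ points of $S_+$ at radius
$\gamma$. Then $\sigma(S)\le|C|+\eps n$ by Lemma~\ref{lem:root}, and so
\[
\err(h_S)\le\eps+O\left(\sqrt{\frac{\eps\ln(2n/\delta)}{n}}
+\frac{|C|+\ln(2n/\delta)}{n}\right).
\]
The compression bound has $|C|\log n$ in both of the terms in parentheses.

\subsection{Learning with outliers}\label{sec:noise}

Inequality \eqref{eq:all} tolerates negative points that lie among the positive
ones. A positive point among the negative ones is more harmful, since it receives
a ball of its own. We therefore allow points of both classes to be discarded.

Call $(x,y)\in S_+\times S_-$ an \emph{$r$-conflict} if $\rho(x,y)<r$.
An \emph{$r$-discard set} is an inclusion-minimal $D\subseteq S$ that meets every
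$r$-conflict. This is a minimal vertex cover in a bipartite graph, as in
\citet{GKK14}. Requiring minimality does not increase the quantity $s$ below,
because a point that is restored to $S_+$ can be made a root.

\begin{theorem}\label{thm:noise}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
for all views, all radii $r$ and all $r$-discard sets $D$,
\[
\err(h_{S\setminus D,r})\le\frac{22}{n}\left(3s+5+\ln\frac1\delta\right),
\qquad\text{where } s=|D|+\sigma_r(S_+\setminus D).
\]
\end{theorem}

\begin{proof}
Fix a view, integers $s\ge0$ and $j\ge1$, and a labeled sequence $Z$. Call a
$j$-subset $J$ \emph{bad} if, for some $r$, the sample $S=Z\setminus J$ has an
$r$-discard set $D$ with $|D|+\sigma_r(S_+\setminus D)\le s$ such that
$h_{S\setminus D,r}$ misclassifies all of $J$.

We first bound the number of possible sets $D$, using the standard search tree for
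vertex cover. Sort the pairs of $Z_+\times Z_-$ by distance, breaking ties in a
fixed way. Given $J,D,r$ as above, every $r$-conflict of $Z$ meets $D\cup J$.
Start with $K=\emptyset$. As long as the first pair disjoint from $K$ exists and is
an $r$-conflict, add to $K$ an endpoint of this pair that lies in $D\cup J$.
At the end, $K\subseteq D\cup J$ meets every $r$-conflict of $Z$. So $K\setminus J$
is a subset of $D$ meeting every $r$-conflict of $S$, and by minimality it equals
$D$.

The set $K$ is determined by $Z$ and a string of at most $s+j$ binary choices,
without knowledge of $r$. So there are fewer than $2^{s+j+1}$ possibilities for
$K$, and for each of these at most $2^{s+j}$ possibilities for $D\subseteq K$.
Given $D$, the set $J$ is $(s,0)$-hard in $Z\setminus D$, and by
Lemma~\ref{lem:count} there are at most $2^{s+j+1}$ such sets. In total there are
at most $4\cdot8^{s+j}$ bad sets.

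Let $W$ be the supremum of $\err(h_{S\setminus D,r})$ over the pairs $(r,D)$ with
$|D|+\sigma_r(S_+\setminus D)\le s$, or $0$ if there are none. The exchangeability
argument of Lemma~\ref{lem:tail} gives
\[
\E[W^j]\le4\cdot8^{s+j}\Big/\binom{n+j}{j}\le4\cdot8^s(8j/n)^j.
\]
Take $j=\lceil3s+\ln(32/\delta)\rceil\le3s+5+\ln(1/\delta)$. By Markov's
inequality,
\[
\Pr[W\ge8ej/n]\le4\cdot8^se^{-j}\le2^{-s}\delta/8.
\]
Sum over $s\ge0$ and the four views, and note that $8e<22$.
\end{proof}

We have not optimized these constants. In particular, the coefficient of $|D|/n$
exceeds $1$, so at high noise levels Theorem~\ref{thm:noise} does not subsume the
metric bound of \citet{HK21}.

\section{Computational complexity and algorithms}\label{sec:alg}

In Section~\ref{sec:compute} we show that the bound of Theorem~\ref{thm:main} can
be optimized exactly. In Section~\ref{sec:compress} we reduce the number of points
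that the classifier stores. We count a distance evaluation as one operation.

\subsection{Computing the root number}\label{sec:compute}

The root numbers at all radii can be found in one pass, by the cycle contraction
familiar from algorithms for optimum branchings \citep{T77}.

\begin{lemma}\label{lem:compute}
For a set $T$ of $N\ge1$ points, the function $r\mapsto\sigma_r(T)$ can be computed
in time $O(N^2)$. Consequently $h_S$, as well as a view and radius minimizing the
right side of \eqref{eq:all}, can be found in time $O(n^2)$.
\end{lemma}

\begin{proof}
Maintain a partition of $T$ into blocks, and a rooted forest on the blocks.
Initially each point is its own block and its own tree. While there are at least
two trees, find a root block $K$ and a point $x\notin K$ minimizing $\rho(x,K)$,
and call this value the \emph{length} of the step. If $x$ lies in another tree,
make $K$ a child of the block of $x$. Otherwise, contract the tree path from $K$
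to the block of $x$ into a single root block.

Given $r$, consider the forest just before the first step of length at least $r$,
or the final forest if there is no such step. All earlier steps used edges of
$G_r(T)$. So in this graph each block is strongly connected, and is reachable from
the root block of its tree. Hence $\sigma_r(T)$ is at most the number of trees.
If there is one tree, equality is clear. Otherwise the next step has length at
least $r$, so no edge enters a root block from outside. Every root set must then
meet every root block, and equality holds again.

Each step reduces the number of trees or the number of blocks, so there are fewer
than $2N$ steps. For each block $K$, store the array $(\rho(x,K))_{x\in T}$ and its
minimum over $x\notin K$. A step then costs $O(N)$, plus $O(N)$ for each block that
it eliminates. The total is $O(N^2)$.

Finally, among radii with the same value of $t_r(S)$, the largest has the least
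root number. So it suffices to try $r=\infty$ and the positive values among
$\rho(S_+,y)$, $y\in S_-$. Each is evaluated by scanning the recorded steps.
\end{proof}

In comparison, the algorithms of \citet{GO19} replace $k$ in Theorem~\ref{thm:GO}
by $O(k\log n)$ in time $O(n^2)$, or by $k^{O(1)}$ in time $O(n^2\log^*n)$.

\subsection{Compressing the classifier}\label{sec:compress}

The classifier $h_S$ stores a whole class, and so uses up to $n$ distance
evaluations per query. The triangle inequality lets us store a cover instead.
The size of the cover does not enter the bound.

\begin{theorem}\label{thm:slack}
Let $(\X,\rho)$ be a quasi-metric. On the event of Theorem~\ref{thm:main}, the
following holds in every view, whenever $0<\alpha<\gamma<\infty$ and $C$ is an
$\alpha$-cover of $S_+$. The classifier $g_C$ that labels $x$ positive exactly when
$\rho(C,x)<\gamma$ is consistent, and
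\[
\err(g_C)\le2\beta\big(\sigma_{\gamma-\alpha}(S_+)+2\big).
\]
\end{theorem}

\begin{proof}
By the triangle inequality, and since $C\subseteq S_+$,
\[
\rho(S_+,x)<\gamma-\alpha\ \Longrightarrow\ \rho(C,x)<\gamma
\ \Longrightarrow\ \rho(S_+,x)<\gamma.
\]
So every mistake of $g_C$ is a mistake of $h_{S,\gamma-\alpha}$ or of
$h_{S,\gamma}$. Both are consistent. Apply \eqref{eq:all} to each, and use
$\sigma_\gamma(S_+)\le\sigma_{\gamma-\alpha}(S_+)$.
\end{proof}

Take $\alpha=\gamma/2$ in the view attaining $k=k(S)$, and put
$\lambda=\lambda^{\out}(S_+)$. By \eqref{eq:halve},
$\sigma_{\gamma/2}(S_+)\le\kappa_{\gamma/2}(S_+)\le\lambda k$. So the greedy cover
algorithm of \citet{GO19}, run at half the margin, keeps $O(\lambda k\log n)$
points and achieves error $O((\lambda k+\log\frac1\delta)/n)$.

\section{Lower bounds for learning and for compression}\label{sec:lower}

We first show that Theorem~\ref{thm:main} cannot be improved by changing the
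learner. The proof is the usual argument with random labels.

\begin{theorem}\label{thm:lower}
Let $\X=\{0,1,2,\dots\}$, with all distinct points at distance $1$. Suppose that
$0<\eps<\frac12$ and $\Pr[\Bin(n,\eps)\le a]>\delta$. Then for every learner there
is a distribution under which, with probability greater than $\delta$, we have
$k(S)\le a$ while the learner's error exceeds $\eps$.
\end{theorem}

\begin{proof}
By continuity, choose $\eps<\eps'<\frac12$ with $\Pr[\Bin(n,\eps')\le a]>\delta$.
Give the point $0$ mass $1-2\eps'$ and a negative label. Give each of $1,\dots,N$
mass $2\eps'/N$, and fix their labels by independent fair coins. Let $N\to\infty$.

Given the sample, the labels of at least $N-n$ of these points are still
independent fair coins. So the learner's error exceeds $\eps$ with probability
tending to $1$. Also with probability tending to $1$, none of these points is drawn
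twice, and so the law of $|S_+|$ tends to $\Bin(n,\eps')$. If both classes are
present then $\gamma=\diam(S)=1$, and $k(S)\le\lambda^{\out}(S_+)\le|S_+|$.
Otherwise $k(S)=0$. For large $N$, the required event therefore has probability
greater than $\delta$ on average over the labels, and hence for some fixed labels.
\end{proof}

Let $\delta<\frac12$ and $a\ge1$. The binomial condition holds for $\eps=a/n$, since
an integer mean of a binomial variable is also a median \citep{KB80}. It holds as
well for $\eps=\ln(1/\delta)/(2n)$, since $(1-\eps)^n>e^{-2\eps n}$ when
$0<\eps<\frac12$. So any valid error bound that is non-decreasing in $k$ is at least
\[
\frac1n\max\left\{k,\ \frac12\ln\frac1\delta\right\},
\]
whenever this value is below $\frac12$. The same applies to bounds in terms of
$\kappa$ or $\sigma$. Thus \eqref{eq:main} has the optimal order, and
$\beta(\sigma+2)$ has the optimal leading constant.

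We next ask whether compression could have given the same result.
A \emph{compression scheme of size $m$} has a fixed reconstruction map $\Psi$ from
sequences of at most $m$ labeled points to classifiers. It outputs $\Psi(S_I)$ for
some tuple $I$ of at most $m$ sample indices. We allow $I$ to be chosen in any way,
and $\Psi$ to depend on the whole space.

We use a metric space of points and finite sets, of the kind used by
\citet{ALMW26} to exhibit a class that is not learnable. It consists of an
\emph{anchor}, a \emph{leaf} for each positive integer, and a \emph{hub} for each
finite set of leaves. Distinct hubs are at distance $1$, and a hub is at distance
$1$ from each leaf it contains. All other distinct pairs are at distance $2$.

\begin{theorem}\label{thm:comp-lower}
Let $n\ge1000$ and $1\le a\le m\le\sqrt n/2$ be integers. For every reconstruction
map $\Psi$ on this space, there is a distribution under which the following both
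hold with probability at least $\frac12$:
\begin{enumerate}
\item $\sigma(S)\le\kappa(S)\le a$.
\item Every tuple $I$ of at most $m$ indices has
$\displaystyle\err(\Psi(S_I))\ge\frac{a\ln n}{80\,n\ln(2m)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put
\[
q=\frac1{2m},\qquad d=\left\lfloor\frac{\ln n}{2\ln(2m)}\right\rfloor,\qquad
w=\frac{ad}{4n}.
\]
Then $1\le d\le\sqrt n$, $q^d\ge n^{-1/2}$ and $w\le\frac18$. Let $F$ be a uniformly
random subset of the leaves $1,\dots,N$, where $N$ is large. Given $F$, draw a
labeled point as follows. With probability $\frac12$ it is a positive hub,
containing each element of $F$ independently with probability $q$, and no other
leaf. With probability $w$ it is a uniform leaf among $1,\dots,N$, which is
positive exactly when it lies in $F$. Otherwise it is the anchor, which is
negative. Every sample has margin at least $2$. The probabilities below include
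the choice of $F$.

For the first item: by Markov's inequality, more than $ad$ leaves are drawn with
probability at most $\frac14$. By Hoeffding's inequality, fewer than $n/4$ hubs are
drawn with probability at most $e^{-n/8}$. Suppose neither happens, and condition
on $F$, on the type of each draw, and on the sampled leaves. Split the sampled
positive leaves into $a$ groups, possibly empty, of size at most $d$. Each sampled
hub contains a given group with probability at least $q^d\ge n^{-1/2}$,
independently of the other hubs. So some group lies in no sampled hub with
probability at most $ae^{-\sqrt n/4}<0.01$. Otherwise, pick one hub for each group.
These hubs are within distance $1$ of all sampled hubs and, between them, of all
sampled positive leaves. So they form a $\gamma$-cover of $S_+$. The first item
thus holds with probability at least $0.7$, for every $N$.

For the second item: fix a tuple $I$, and condition on the types of its draws.
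Say $u\le m$ of these draws are hubs. Call a leaf among $1,\dots,N$ \emph{hidden}
if it is not in $S_I$ and belongs to no hub of $S_I$. Apart from the at most $m$
leaves in $S_I$, leaves are hidden independently, with probability
$\frac12+\frac12(1-q)^u\ge\frac34$. So at least $0.7N$ leaves are hidden, with
probability tending to $1$ as $N\to\infty$.

Given $S_I$, the classifier $\Psi(S_I)$ is fixed. The labels of the hidden leaves
are still independent, and each is positive with probability
\[
\frac{(1-q)^u}{1+(1-q)^u}\in\left[\frac13,\frac12\right].
\]
So the hidden leaves are misclassified independently, each with probability at
least $\frac13$. With probability tending to $1$, at least $N/5$ leaves are
misclassified. The number of tuples does not depend on $N$, so for large $N$ this
holds for all tuples at once with probability at least $0.8$. In that case each
tuple has error at least
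\[
\frac w5=\frac{ad}{20n}\ge\frac{a\ln n}{80\,n\ln(2m)}.
\]

Both items hold with probability at least $\frac12$ on average over $F$, and
therefore for some fixed $F$.
\end{proof}

Taking $a=m=1$, we see that the classifier of Theorem~\ref{thm:GO} can have error
$\Omega(\log n/n)$ when its cover is a single point. At constant confidence, $h_S$
has error $O(1/n)$ on the same samples. A compression scheme, stable or not, must
keep $n^{\Omega(1)}$ points to guarantee this rate. It follows that the classifier
has to change if the bound is to be $O(\kappa/n)$, and that the loss of margin in
Theorem~\ref{thm:slack} cannot be removed altogether.

\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2023)]{ACSZ23}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

\bibitem[Alon(1985)]{A85}
N.~Alon. An extremal problem for sets with applications to graph theory.
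\emph{J. Combin. Theory Ser. A}, 40:82--89, 1985.

\bibitem[Alon et~al.(2021)]{AHHM21}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[Ashlagi et~al.(2026)]{ALMW26}
Y.~Ashlagi, R.~Livni, S.~Moran, and T.~Waknine.
Margin in abstract spaces. arXiv:2603.07221, 2026.

\bibitem[Bollob\'as(1965)]{B65}
B.~Bollob\'as. On generalized graphs.
\emph{Acta Math. Acad. Sci. Hungar.}, 16:447--452, 1965.

\bibitem[Bousquet et~al.(2020)]{BHMZ20}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy.
Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Buchta(2005)]{B05}
C.~Buchta. An identity relating moments of functionals of convex hulls.
\emph{Discrete Comput. Geom.}, 33:125--142, 2005.

\bibitem[Calafiore(2026)]{C26}
G.~C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario
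optimization and distribution-free certification. arXiv:2609.01355, 2026.

\bibitem[Campi and Garatti(2023)]{CG23}
M.~C. Campi and S.~Garatti. Compression, generalization and learning.
\emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem[Devroye and Wise(1980)]{DW80}
L.~Devroye and G.~L. Wise. Detection of abnormal behavior via nonparametric
estimation of the support. \emph{SIAM J. Appl. Math.}, 38:480--488, 1980.

\bibitem[Feldman et~al.(2026)]{FKRTT26}
V.~Feldman, S.~Kale, V.~Raman, K.~Talwar, and A.~Tewari. A unified framework for
probability estimation of data-dependent events. arXiv:2610.41244, 2026.

\bibitem[Floyd and Warmuth(1995)]{FW95}
S.~Floyd and M.~Warmuth. Sample compression, learnability, and the
Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21:269--304, 1995.

\bibitem[Gottlieb et~al.(2014)]{GKK14}
L.-A. Gottlieb, A.~Kontorovich, and R.~Krauthgamer. Efficient classification for
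metric data. \emph{IEEE Trans. Inform. Theory}, 60:5750--5759, 2014.

\bibitem[Gottlieb et~al.(2017)]{GKN17}
L.-A. Gottlieb, A.~Kontorovich, and P.~Nisnevitch. Nearly optimal classification
for semimetrics. \emph{J. Mach. Learn. Res.}, 18(37):1--22, 2017.

\bibitem[Gottlieb and Ozeri(2019)]{GO19}
L.-A. Gottlieb and S.~Ozeri. Classification in asymmetric spaces via sample
compression. arXiv:1909.09969, 2019.

\bibitem[Hanneke and Kontorovich(2021)]{HK21}
S.~Hanneke and A.~Kontorovich. Stable sample compression schemes: new applications
and an optimal SVM margin bound. In \emph{ALT}, 2021.

\bibitem[Kaas and Buhrman(1980)]{KB80}
R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions.
\emph{Statistica Neerlandica}, 34:13--18, 1980.

\bibitem[von Luxburg and Bousquet(2004)]{LB04}
U.~von Luxburg and O.~Bousquet. Distance-based classification with Lipschitz
functions. \emph{J. Mach. Learn. Res.}, 5:669--695, 2004.

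\bibitem[Maurer(2022)]{M22}
A.~Maurer. Concentration of the missing mass in metric spaces.
arXiv:2206.02012, 2022.

\bibitem[Tarjan(1977)]{T77}
R.~E. Tarjan. Finding optimum branchings. \emph{Networks}, 7:25--35, 1977.

\end{thebibliography}

\end{document}
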